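# Gaussian equivalence for deep ReLU generators with fixed weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Gaussian equivalence theorem of Goldt et al. states that suitable projections of the output of a one-layer generator are close to Gaussian. We prove such a theorem for generators of any fixed depth with ReLU-type activations. The weights are deterministic and bounded in operator norm. They need no further structure if the biases are generic, and the biases are unrestricted if the network satisfies an explicit density condition. The error is controlled, for all projections at once, by the largest mean influence of a single neuron. This gives the rate $N^{-1/2}$ in total variation, and joint Gaussianity of almost $\sqrt N$ projections in Wasserstein distance. Both are optimal up to logarithms. Counterexamples show that the statement fails for exceptional ReLU networks, and for sign networks of depth two.

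## 1 Introduction

Suppose that the inputs of a learning problem come from a generative network, $x=\mathcal G(c)\in\mathbb R^N$, with latent vector $c\sim\mathcal N(0,\mathrm{Id}_D)$. A two-layer teacher computes the label from $c$, and a two-layer student predicts it from $x$. The two networks see the data only through their local fields
$$\lambda^k=\frac{\langle w^k,x\rangle}{\sqrt N}\quad(k\le K),\qquad \nu^m=\frac{\langle \tilde w^m,c\rangle}{\sqrt D}\quad(m\le M).$$
If these fields are jointly Gaussian, then the test error
$$\mathsf{pmse}=\frac12\,\mathbb E\Big(\sum_k v^kg(\lambda^k)-\sum_m\tilde v^m\tilde g(\nu^m)\Big)^2$$
depends on the generator only through first and second moments.

**Gaussian equivalence.** Goldt et al. (2020) proved approximate Gaussianity of $(\lambda,\nu)$ for one-layer generators $x_i=\sigma(a_i^\top c)$. They assume unit rows, bounded student weights and a thrice differentiable $\sigma$, and remark that Lipschitz activations can be treated at a slower rate. Their bound consists of three spectral terms and the term $(1+\sum_{i\ne j}(a_i^\top a_j)^4)/\sqrt N$. For deep generators, such as the convolutional ReLU networks of their experiments, they left the question open.

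**Two obstacles in deep networks.** First, a student with bounded weights can isolate one hidden neuron, so the condition on the student has to involve every layer. Second, a hidden pre-activation need not have a density. Many ReLU neurons can then sit at their kinks together and turn a weak common signal into a non-Gaussian term of order one. We overcome both obstacles and obtain:

1. A **deep Gaussian Equivalence Theorem** (Theorem 1) for deterministic weights, including convolutions and skip connections. It holds for all students simultaneously, so the student may depend on the generator.
2. **Matching lower bounds**, up to logarithms, for the rate and the number of fields, and counterexamples when hypotheses are removed (Sec. 2.2).
3. A bound on the **test error**, and a verification of the hypotheses for random ReLU networks without biases (Sec. 3).

**Further related work.** Hu and Lu (2023) obtain the rate $N^{-1/2}$, up to logarithms, for one layer with Gaussian weights and a smooth odd activation. Montanari and Saeed (2022) derive universality of empirical risk minimisation from a central limit theorem that is uniform over a set of directions. They verify it for one-layer random features and neural tangent features. Dandi et al. (2023) treat one layer with Gaussian mixture inputs.

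For deep networks with Gaussian weights, Cui et al. (2023) conjectured Gaussianity of the output. Bosch et al. (2023) and Schröder et al. (2023) proved universality of learning errors, and Camilli et al. (2025) proved an equivalence for the Bayes-optimal error. These proofs rely on the randomness of the weights. Results on typical projections (Sudakov, 1978; Diaconis and Freedman, 1984) allow general data, but do not apply to a prescribed student. Quantitative limit theorems for wide networks, such as Celli (2026), concern fixed inputs and random weights, the reverse of our setting. We know of no earlier theorem that gives the optimal exponent for prescribed projections of a deep ReLU network, even with i.i.d. weights.

## 2 The deep Gaussian Equivalence Theorem

The generator has $n\ge8$ units, divided into layers $I_0,\dots,I_L$ with $|I_0|=D$ and $|I_L|=N$. The units in $I=I_1\cup\dots\cup I_L$ are called *neurons*. The activities $h\in\mathbb R^n$ are
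$$h_{I_0}=c,\qquad h_k=\sigma_k(z_k),\quad z_k=a_k^\top h+\theta_k\quad(k\in I),\qquad x=h_{I_L},$$
where $a_k$ is supported on the layers below that of $k$. Let $A$ be the $n\times n$ matrix with rows $a_k$, and zero rows on $I_0$. Without skip connections, $\|A\|$ is the largest operator norm of a layer.

A *field* is a function $F=u^\top h+\text{const}$, specified by its coefficient vector $u$. Each $\lambda^k$, $\nu^m$ and $z_k$ is a field. A superscript $(j)$ denotes the value obtained by adding $1$ to the activity of neuron $j$ and recomputing the higher layers. The *maximal influence* on $F$ is
$$\iota(F)=\max_{j\in I}\big|\mathbb E[F^{(j)}-F]\big|.$$
This is a seminorm in $u$, and it can be estimated from forward passes. Latent units are excluded from the maximum, so $\iota(\nu^m)=0$.

### 2.1 Statement of the theorem

Let $2\le B\le n$. We make three assumptions.

**A1) Bounded weights:** $\|A\|\le B$.

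**A2) Activations:** each $\sigma_k$ is $B$-Lipschitz. Each neuron is designated either *smooth*, in which case $\sigma_k'$ is $B$-Lipschitz, or *kinked*, in which case $\sigma_k'$ has total variation at most $B$.

**A3) Non-degeneracy:** one of the following holds.

- **(G) Generic biases.** The biases of the kinked neurons are drawn independently from densities bounded by $B$, and then frozen. All other parameters are arbitrary and fixed.
- **(D) Dense network.** All parameters are fixed, and every kinked neuron satisfies $\|\mathrm{Cov}(z_k,c)\|\ge1/B$ and $\iota(z_k)\le B/\sqrt n$.

Assumption A2 covers ReLU, leaky ReLU, hard tanh and the usual smooth activations. Laws and expectations below refer to $c$ alone.

We write $d_{\rm TV}$ and $\mathcal W_2$ for the total variation and quadratic Wasserstein distances. As in Goldt et al. (2020), $d_{\rm MS}(X,Y)$ is the supremum of $|\mathbb Ef(\alpha^\top X)-\mathbb Ef(\alpha^\top Y)|$ over $\|\alpha\|\le1$ and $\|f''\|_\infty,\|f'''\|_\infty\le1$.

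**Theorem 1 (Deep Gaussian Equivalence Theorem).** *For all $L,\gamma\ge1$ there is $C=C(L,\gamma)$ with the following property. Assume A1–A3 and set $\Lambda=(B\log n)^C$. In case (G), exclude one set of biases of probability at most $n^{-\gamma}$.*

*Let $F=(F_1,\dots,F_q)$ be any vector of fields with $\|u_a\|\le R$ and $\iota(F_a)\le\varepsilon$ for all $a$. Let $\hat F$ be Gaussian with the same mean and the same covariance $\Sigma$. Then, for every $\phi\in C^2(\mathbb R^q)$ with bounded second derivatives,*
$$|\mathbb E\phi(F)-\mathbb E\phi(\hat F)|\le\Lambda R\varepsilon\sum_{a,b}\|\partial_a\partial_b\phi\|_\infty,\qquad\text{and hence}\quad d_{\rm MS}(F,\hat F)\le\Lambda qR\varepsilon.\tag{1}$$
*If $\Sigma$ is invertible, then*
$$\mathcal W_2(F,\hat F)\le\Lambda\,\|\Sigma\|^{1/2}\|\Sigma^{-1}\|\,qR\varepsilon,\tag{2}$$
*and for $q=1$,*
$$d_{\rm TV}(F,\hat F)\le\frac{\Lambda R\varepsilon}{\mathrm{Var}\,F}.\tag{3}$$

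The proof is in Appendix A.

### 2.2 Discussion

**The condition on the student.** Put $\mu_j=\mathbb E[x^{(j)}-x]$. These vectors depend only on the generator, have norm at most $B^C$, and satisfy
$$\iota(\lambda^k)=N^{-1/2}\max_j|\langle w^k,\mu_j\rangle|.$$
For an output neuron, $\mu_j$ is a coordinate vector. So the bounded-weights assumption of Goldt et al. is supplemented by one linear constraint per hidden neuron.

Suppose that $B$, $R$ and all $|\langle w^k,\mu_j\rangle|$ are polylogarithmic in $n$. For a fixed number of fields with non-degenerate covariance, the errors in (1)–(3) are then $\mathrm{polylog}(n)/\sqrt N$. For well-conditioned $\Sigma$, the bound (2) still tends to zero when $K+M\le\sqrt N/\mathrm{polylog}(n)$.

**Comparison at depth one.** For $L=1$ and unit rows, (D) holds automatically. Theorem 1 has no term $\sum_{i\neq j}(a_i^\top a_j)^4$, which is typically of order $N$ for a convolution with small overlapping filters. It also does not ask the student to avoid the all-ones direction. On the other hand, the theorem of Goldt et al. has no logarithms and covers some matrices of large norm, so we do not recover all of its cases. The main gain is depth combined with non-smooth activations.

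The following examples, proved in Appendix B, show what cannot be improved. We write $t^+=\max(t,0)$.

**Example 1 (Rate and number of fields).** Let $x_i=c_i^+$. Let $K$ be a power of two dividing $N$, with $N/K$ large enough. There are student weights $\pm1$, with $\Sigma$ a fixed multiple of the identity, such that $\mathcal W_2(\lambda,\hat\lambda)\gtrsim K/\sqrt N$. For $K=1$, the distances $d_{\rm MS}$ and $d_{\rm TV}$ are also $\gtrsim N^{-1/2}$.

**Example 2 (Hidden influences matter).** There is a two-layer ReLU generator satisfying A1, A2 and (D) with $B=2$, and a student with weights $\pm1$, such that $\lambda=c_1^+/\sqrt2$.

**Example 3 (A3 cannot be dropped).** Let $x_i=(c_0/\sqrt N-c_i^+)^+$ and $w=(1,\dots,1)$. Then A1 and A2 hold, every neuron has $\|\mathrm{Cov}(z_k,c)\|\ge1/2$, and $\iota(\lambda)=N^{-1/2}$. Nevertheless $\lambda\to c_0^+/2$ in probability.

**Example 4 (Jumps are not allowed).** Let $N$ be odd and $x_k=\mathrm{sign}(a_k^\top\mathrm{sign}(c)/\sqrt N)$, with $a_1,\dots,a_N$ independent and uniform in $\{\pm1\}^N$. Let $w_k=\prod_ja_{kj}$. With probability tending to one, A1 and (D) hold with constant $B$, and $\iota(\lambda)=O(\sqrt{\log N/N})$. Yet the law of $\lambda$ converges in probability to the equal mixture of $\mathcal N(\pm\sqrt{2/\pi},1)$.

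**The method.** The second-order Poincaré inequality of Chatterjee (2009) deduces Gaussianity from a small Hessian, and it already handles one smooth layer of bounded norm. For a ReLU network the Hessian is a singular measure. We therefore control its conditional expectations along a Brownian motion that ends at $c$. When noise of size $s$ remains, their norm is at most about $\iota(F)/s$. The square of this bound is integrable in time up to a logarithm, so no power of $N$ is lost from one layer to the next.

This estimate is the new step. We combine it with the Malliavin–Stein method (Nourdin and Peccati, 2012) in its Clark–Ocone form (Privault and Torrisi, 2013). Averaging over biases to control kinks goes back at least to Hanin and Rolnick (2019).

## 3 Consequences for learning from deep generators

### 3.1 The test error

Let $\mathsf{pmse}^*$ be the test error computed with Gaussian fields that have the same mean and covariance as $(\lambda,\nu)$.

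**Corollary 2.** *Apply Theorem 1 to $F=(\lambda,\nu)$. Suppose that $g,\tilde g\in C^2$ and their first two derivatives are bounded by $1$, as for $\mathrm{erf}(\cdot/\sqrt2)$. Then, for all $K$ and $M$,*
$$|\mathsf{pmse}-\mathsf{pmse}^*|\le2\Lambda R\varepsilon\,(\|v\|_1+\|\tilde v\|_1)^2.$$

*Proof.* For the function defining $\mathsf{pmse}$, the sum in (1) is at most $2(\|v\|_1+\|\tilde v\|_1)^2$. ∎

Through (G), this applies to any pre-trained generator satisfying A1 and A2, once its biases are perturbed by independent uniform noise of width $1/B$.

If $\Lambda\varepsilon\to0$ and $R=O(1)$, the symmetric convex set $\{u:\|u\|\le R,\ \iota(u^\top h)\le\varepsilon\}$ is a domain of Gaussianity in the sense of Montanari and Saeed (2022). We do not prove that training keeps the student in this set. The conjecture of Goldt et al. about trained students is therefore not settled here.

### 3.2 Random ReLU generators

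For random weights, no perturbation of the biases is needed.

**Corollary 3.** *Fix $L$, $\gamma$ and an activation $\sigma$ as in A2 with $\sigma(t)-\sigma(-t)=\kappa t$ for some $\kappa\ne0$, such as ReLU, leaky ReLU or centred ReLU. Consider a generator without skip connections or biases, with widths $N_\ell=\Theta(n)$ for $0\le\ell\le L$, and independent $\mathcal N(0,1/N_{\ell-1})$ weights in layer $\ell$. For large $n$, with probability at least $1-n^{-\gamma}$, it satisfies A1, A2 and (D) with $B=O(\sqrt{\log n})$. Hence (1)–(3) hold for all fields with $\Lambda=\mathrm{polylog}(n)$.*

The proof is in Appendix B.

## References

- D. Bosch, A. Panahi, B. Hassibi (2023). Precise asymptotic analysis of deep random feature models. arXiv:2302.06210.
- F. Camilli, D. Tieplova, E. Bergamin, J. Barbier (2025). Information-theoretic reduction of deep neural networks to linear models in the overparametrized proportional regime. arXiv:2505.03577.
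- L. Celli (2026). Wide neural networks with general weights: convergence rate and explicit dependence on the hyper-parameters. arXiv:2601.21539.
- S. Chatterjee (2009). Fluctuations of eigenvalues and second order Poincaré inequalities. *Probab. Theory Related Fields* 143.
- H. Cui, F. Krzakala, L. Zdeborová (2023). Bayes-optimal learning of deep random networks of extensive-width. arXiv:2302.00375.
- Y. Dandi, L. Stephan, F. Krzakala, B. Loureiro, L. Zdeborová (2023). Universality laws for Gaussian mixtures in generalized linear models. arXiv:2302.08933.
- P. Diaconis, D. Freedman (1984). Asymptotics of graphical projection pursuit. *Ann. Statist.* 12.
- S. Goldt, B. Loureiro, G. Reeves, F. Krzakala, M. Mézard, L. Zdeborová (2020). The Gaussian equivalence of generative models for learning with shallow neural networks. arXiv:2006.14709.
- B. Hanin, D. Rolnick (2019). Complexity of linear regions in deep networks. arXiv:1901.09021.
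- H. Hu, Y. M. Lu (2023). Universality laws for high-dimensional learning with random features. *IEEE Trans. Inf. Theory* 69.
- M. Ledoux, I. Nourdin, G. Peccati (2015). Stein's method, logarithmic Sobolev and transport inequalities. *Geom. Funct. Anal.* 25.
- A. Montanari, B. Saeed (2022). Universality of empirical risk minimization. arXiv:2202.08832.
- I. Nourdin, G. Peccati (2012). *Normal Approximations with Malliavin Calculus*. Cambridge University Press.
- R. O'Donnell (2014). *Analysis of Boolean Functions*. Cambridge University Press.
- N. Privault, G. L. Torrisi (2013). Probability approximation by Clark–Ocone covariance representation. *Electron. J. Probab.* 18.
- D. Schröder, H. Cui, D. Dmitriev, B. Loureiro (2023). Deterministic equivalent and error universality of deep random features learning. *ICML*.
- V. N. Sudakov (1978). Typical distributions of linear functionals in finite-dimensional spaces of high dimension. *Soviet Math. Dokl.* 19.
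- J. A. Tropp (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.

## Appendix A. Proof of the deep Gaussian Equivalence Theorem

After collecting tools in A.1 and A.2, we mollify the activations in A.3. In A.4 we isolate a regularity property of the generator under which influences control Hessians. We verify it under (G) in A.5 and under (D) in A.6, and conclude in A.7.

The letter $C$ denotes constants that depend only on $L$ and $\gamma$ and may change from line to line. Constant factors are absorbed into $B^C\le n^C$. The letters $y,y'$ denote deterministic unit vectors of $\mathbb R^D$, and $\nabla,\partial_y$ are derivatives in $c$. For a symmetric matrix $T$ we write $T(y)=y^\top Ty$.

### A.1 Gaussian tools

Let $(\omega_t)_{t\le1}$ be a standard Brownian motion with $\omega_1=c$, and let $\mathbb E_t$ be conditional expectation given its past at time $t$. Write $s=\sqrt{1-t}$ and $c=\omega_t+s\eta$, so that $\eta$ is standard Gaussian and independent of that past. For a Lipschitz function $X$ of $c$, Gaussian integration by parts and the Clark–Ocone formula read
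$$\mathbb E_t\partial_yX=s^{-1}\mathbb E_t[\langle\eta,y\rangle X],\qquad X-\mathbb EX=\int_0^1\langle\mathbb E_t\nabla X,d\omega_t\rangle.\tag{4}$$

For a scalar, vector or matrix $X$, define the random variable
$$[\![X]\!]=\Big(\int_0^1\|\mathbb E_tX\|^2dt\Big)^{1/2},$$
using the operator norm for matrices. It satisfies the triangle inequality. If $X$ is a symmetric matrix with $|X(y)|\le T(y)$ for all $y$, or a vector with $|\langle X,y\rangle|\le T(y)$ for all $y$, then $[\![X]\!]\le[\![T]\!]$.

We use a moment version of the stochastic domination notation of random matrix theory:
$$X\prec a\quad\text{means}\quad\|X\|_{L^p}\le(Bp)^Ca\ \text{ for all }p\ge p_0:=\log n.$$
The constant is always uniform in neurons, fields, directions and times.

**Lemma 4.** *Let $Z$ and $T$ be functions of $c$, with $Z\ge0$ and $0\preceq T\preceq n^C\mathrm{Id}$.*

*(a) Bounds $\prec$ may be added or multiplied a bounded number of times. They are preserved by maxima over $n^C$ variables.*

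*(b) If $Z\prec a$ and $[\![T]\!]\prec1$, then $[\![ZT]\!]\prec a$.*

*(c) If $\|\mathbb E_tT\|\prec1/s$ for all $t<1$, then $[\![T]\!]\prec1$.*

*(d) If $X$ is Lipschitz and $[\![\nabla X]\!]\prec a$, then $X-\mathbb EX\prec a$.*

*Proof.* Part (a) follows from the inequalities of Minkowski and Hölder, and from $n^{C/p}\le e^C$.

For (b), let $Z^*=\sup_t(\mathbb E_tZ^{p_0})^{1/p_0}$. Doob's inequality with exponent $2p/p_0\ge2$ gives $\|Z^*\|_{L^{2p}}\le2\|Z\|_{L^{2p}}$, so $Z^*\prec a$. If $p_0'$ is the exponent conjugate to $p_0$, then
$$\mathbb E_t[ZT(y)]\le Z^*\big(\mathbb E_t[T(y)^{p_0'}]\big)^{1/p_0'}\le Z^*n^{C/p_0}\big(\mathbb E_tT(y)\big)^{1/p_0'}\le e^CZ^*(1+\|\mathbb E_tT\|).$$
Hence $[\![ZT]\!]\le e^CZ^*(1+[\![T]\!])$.

For (c), Minkowski's inequality gives
$$\big\|[\![T]\!]\big\|_{L^p}^2\le\int_0^1\min\Big(n^{2C},\frac{(Bp)^{2C}}{1-t}\Big)dt\le1+2C(Bp)^{2C}\log n.$$

Part (d) follows from (4) and the Burkholder–Davis–Gundy inequality, whose constant is $O(p)$ for $p\geq 2$. ∎

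For Lipschitz functions $F,G$ of $c$, define
$$\Gamma(F,G)=\int_0^1\langle\mathbb E_t\nabla F,\nabla G\rangle\,dt.$$
By (4) and the Itô isometry, $\mathbb E\Gamma(F,G)=\mathrm{Cov}(F,G)$. We write $\mathrm{sd}$ for the standard deviation.

**Lemma 5.** *If $F,G\in C^2$ have bounded first and second derivatives, then*
$$\mathrm{sd}\,\Gamma(F,G)\le2\|\nabla F\|_\infty\big\|[\![\nabla^2G]\!]\big\|_{L^2}+\|\nabla G\|_\infty\big\|[\![\nabla^2F]\!]\big\|_{L^2}.$$

*Proof.* Let $Y_t=\langle\mathbb E_t\nabla F,\nabla G\rangle$. By (4),
$$Y_t-\mathbb E_tY_t=\int_t^1\big\langle(\mathbb E_r\nabla^2G)\,\mathbb E_t\nabla F,\,d\omega_r\big\rangle,$$
which has $L^2$ norm at most $\|\nabla F\|_\infty\|[\![\nabla^2G]\!]\|_{L^2}$. Next, $\mathbb E_tY_t=\langle\mathbb E_t\nabla F,\mathbb E_t\nabla G\rangle$ is a function of $\omega_t$. Its gradient has norm at most
$$\|\nabla G\|_\infty\|\mathbb E_t\nabla^2F\|+\|\nabla F\|_\infty\|\mathbb E_t\nabla^2G\|.$$
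By the Gaussian Poincaré inequality, the $L^2$ norm of this expression bounds $\mathrm{sd}(\mathbb E_tY_t)$. Conclude with $\mathrm{sd}\,\Gamma\le\int_0^1\mathrm{sd}(Y_t)\,dt$ and Cauchy–Schwarz in $t$. ∎

### A.2 Curvature of the network

Induction over the layers shows that $h$ and $h^{(j)}$ are $B^C$-Lipschitz in $c$, and that $\|h^{(j)}-h\|\le B^C$. Put
$$\Delta_{kj}=z_k^{(j)}-z_k,\qquad\rho_{kj}=|\Delta_{kj}|+n^{-1/2}.$$
Then $\Delta_{kj}=0$ unless $k$ lies in a higher layer than $j$, and
$$\sum_k(\partial_yz_k)^2+\sum_k(\partial_yz_k^{(j)})^2+\sum_k\rho_{kj}^2\le B^C.\tag{5}$$

For the rest of this subsection, suppose that each $\sigma_k$ is $C^2$ with bounded second derivative. No constant will depend on that bound.

Let $J$ be diagonal, with entries $\sigma_k'(z_k)$ on $I$ and zero on $I_0$. Since $(JA)^{L+1}=0$, the back-propagated vector $b=(\mathrm{Id}-JA)^{-\top}u$ of a field $F$ satisfies $\|b\|\le B^C\|u\|$. If $u$ vanishes above some layer, so does $b$. We have
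$$\partial_y\partial_{y'}F=\sum_kb_k\,\sigma_k''(z_k)\,\partial_yz_k\,\partial_{y'}z_k,\tag{6}$$
$$F^{(j)}-F=b_j+\sum_kb_k\big(\sigma_k(z_k^{(j)})-\sigma_k(z_k)-\sigma_k'(z_k)\Delta_{kj}\big),\tag{7}$$
$$\partial_y(F^{(j)}-F)=\sum_kb_k\big(\sigma_k'(z_k^{(j)})-\sigma_k'(z_k)\big)\,\partial_yz_k^{(j)}.\tag{8}$$
Indeed, each of the vectors $v=\partial_y\partial_{y'}h$, $h^{(j)}-h$ and $\partial_y(h^{(j)}-h)$ solves $v=JAv+r$, where $r$ is the vector paired with $b$ in the corresponding formula. Therefore $u^\top v=b^\top r$.

Let $m_{kj}$ be the integral of $|\sigma_k''|$ over the interval between $z_k$ and $z_k^{(j)}$. We introduce three quantities that do not depend on the field:
$$S=\sum_k|\sigma_k''(z_k)|\,\nabla z_k\nabla z_k^\top,\qquad S_j=\sum_k\frac{m_{kj}}{\rho_{kj}}\,\nabla z_k^{(j)}(\nabla z_k^{(j)})^\top,\qquad U_j=\sum_km_{kj}\rho_{kj}.$$
A superscript $<\ell$ restricts these sums to the layers below $\ell$. With or without this restriction, Cauchy–Schwarz gives
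$$\Big(\sum_km_{kj}|\partial_yz_k^{(j)}|\Big)^2\le U_j\,S_j(y).\tag{9}$$

The next lemma bounds the curvature of one neuron by that of the lower layers. It does not use A3.

**Lemma 6.** *Let $k\in I_\ell$, and let $\psi\ge0$ be bounded, continuous and integrable. For any biases and any $t<1$,*
$$\big\|\mathbb E_t[\psi(z_k)\nabla z_k\nabla z_k^\top]\big\|\le B^C\|\psi\|_{L^1(\mathbb R)}\big(s^{-1}+\|\mathbb E_tS^{<\ell}\|\big).$$

*Proof.* With $\Psi(a)=\int_{-\infty}^a\psi$, we have
$$\psi(z_k)(\partial_yz_k)^2=\partial_y\big(\Psi(z_k)\partial_yz_k\big)-\Psi(z_k)\,\partial_y^2z_k.$$
Apply (4) and (5) to the first term. For the second, (6) gives $|\partial_y^2z_k|\le B^CS^{<\ell}(y)$. ∎

### A.3 Mollification

For $0<\delta\le1$, convolve each activation with the $\mathcal N(0,\delta^2)$ density, and mark the resulting network by a superscript $\delta$. It still satisfies A2. Moreover $|\sigma_k^\delta-\sigma_k|\le B\delta$ and $|(\sigma_k^\delta)''|\le B/\delta$.

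**Lemma 7.** *There is $C_0=C_0(L)$ such that, for $\delta=n^{-C_0}$, all biases and all fields,*
$$\|F^\delta-F\|_\infty,\quad\|(F^\delta)^{(j)}-F^{(j)}\|_\infty,\quad\|\nabla F^\delta-\nabla F\|_{L^2}\ \le\ n^{-3}\iota(F).$$

*Proof.* In this proof, constants depend only on $L$, and in particular not on $\delta$. Let $u_I$ be the restriction of $u$ to the neurons. For $j\in I_\ell$, the number $\mathbb E[F^{(j)}-F]$ differs from $u_j$ by at most $B^C$ times the norm of $u$ on the layers above $\ell$. Downward induction gives $\|u_I\|\le n^C\iota(F)$.

Upward induction gives $\|h^\delta-h\|\le n^C\delta$, also after an intervention, and this difference vanishes on $I_0$. So the first two quantities are at most $n^C\delta\,\iota(F)$.

Apply Lemma 6 at $t=0$, with $\psi=|(\sigma_k^\delta)''|$, to the kinked neurons, and apply (5) to the smooth ones. In the mollified network this gives
$$\|\mathbb ES^{<\ell+1}\|\le n^C(1+\|\mathbb ES^{<\ell}\|).$$
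Thus $\mathbb E\operatorname{tr}S\le n^C$, uniformly in $\delta$. For $\delta'<\delta$, put $f=F^\delta-F^{\delta'}$, which depends on $u$ only through $u_I$. Gaussian integration by parts and (6) yield
$$\mathbb E\|\nabla f\|^2=\mathbb E\big[f\,(\langle c,\nabla f\rangle-\operatorname{tr}\nabla^2f)\big]\le n^C\|f\|_\infty\|u_I\|\le n^C\delta\,\iota(F)^2.$$
Hence $F^{\delta'}$ is Cauchy in the Gaussian Sobolev space as $\delta'\to0$, and its limit is $F$. The same bound therefore holds for $F^\delta-F$. It remains to choose $C_0$ large. ∎

Fix this $\delta$. The lemma gives $\iota(F^\delta)\le2\iota(F)$. Since $B\le n$, it also shows that (D) passes to the mollified network with $2B$ in place of $B$.

In A.4–A.6 we work with the mollified network and drop the superscript. There $\|S\|$, $\|S_j\|$ and $U_j$ are at most $n^C$. A smooth neuron has $m_{kj}\le B\rho_{kj}$, so by (5) the smooth neurons together contribute at most $B^C$ to each of these three quantities.

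### A.4 From influences to Hessians

Call the network *regular* if
$$\Xi:=[\![S]\!]+\max_j\big([\![S_j]\!]+U_j\big)\prec1.$$

**Proposition 8.** *In a regular network, every field satisfies*
$$\max_{j\in I}\big(|b_j|+|F^{(j)}-F|\big)\prec\iota(F),\qquad[\![\nabla^2F]\!]\prec\iota(F),\qquad\partial_yF-\mathbb E\partial_yF\prec\iota(F).$$

*Proof.* Let $\beta_\ell$ be the maximum of $|b_k|$ over the layers above $\ell$, with $\beta_L=0$. Suppose that $\beta_\ell\prec\iota(F)$ for some $\ell\ge1$, and let $j\in I_\ell$. By (8) and (9),
$$|\partial_y(F^{(j)}-F)|\le\beta_\ell\sqrt{U_jS_j(y)}\le\beta_\ell(1+U_j)(1+S_j(y)).$$
Lemma 4(b), with $T=\mathrm{Id}+S_j$, gives $[\![\nabla(F^{(j)}-F)]\!]\prec\iota(F)$. The mean of $F^{(j)}-F$ is at most $\iota(F)$ in absolute value. Lemma 4(d) therefore gives $F^{(j)}-F\prec\iota(F)$.

The bracket in (7) is at most $m_{kj}|\Delta_{kj}|$ in absolute value, so
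$$|b_j|\le|F^{(j)}-F|+\beta_\ell U_j\prec\iota(F).$$
Hence $\beta_{\ell-1}\prec\iota(F)$, and the first claim follows by downward induction.

By (6), $|\partial_y^2F|\le\beta_0S(y)$, so Lemma 4(b) gives the second claim. The third follows from Lemma 4(d), because $[\![\nabla\partial_yF]\!]\le[\![\nabla^2F]\!]$. ∎

### A.5 Generic biases

**Proposition 9.** *Under (G), the network is regular with probability at least $1-n^{-\gamma}$.*

We use the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1). Let $X_k$ be independent positive semi-definite matrices of size at most $n$, with $\|X_k\|\le r$ and $\|\sum_k\mathbb EX_k\|\le\mu$. Then $\mathbb P(\|\sum_kX_k\|\ge a)\le n(e\mu/a)^{a/r}$ for $a\ge\mu$. For $a\ge e^2\mu$ this is at most $ne^{-a/r}$, and therefore
$$\Big(\mathbb E\Big\|\sum_kX_k\Big\|^p\Big)^{1/p}\le C(\mu+pr)\qquad(p\ge\log n).\tag{10}$$

*Proof.* In Steps 1–3, $\prec$ refers to the joint law of $\omega$ and the biases, for which Lemma 4(a) and (c) remain valid. The operator $\mathbb E_t$ still keeps the biases fixed.

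Fix a layer $\ell$, and condition on $\omega$ and on the biases below $\ell$. A summand indexed by a kinked neuron $k\in I_\ell$ then depends only on $\theta_k$, so these summands are independent. As functions of $c$, the quantities $\nabla z_k$, $\nabla z_k^{(j)}$ and $\rho_{kj}$ do not depend on $\theta_k$. The density bound gives
$$\mathbb E_{\theta_k}|\sigma_k''(z_k)|\le B^2,\qquad\mathbb E_{\theta_k}m_{kj}\le B^2\rho_{kj}.\tag{11}$$

*Step 1: the matrix $S$.* Take $X_k=\mathbb E_t[|\sigma_k''(z_k)|\nabla z_k\nabla z_k^\top]$. By (5) and (11), we may take $\mu=B^C$. By Lemma 6, we may take $r=B^C(s^{-1}+\|\mathbb E_tS^{<\ell}\|)$, which is fixed by the conditioning. Inequality (10) and induction on $\ell$ give $\|\mathbb E_tS\|\prec1/s$. Lemma 4(c) then gives $[\![S]\!]\prec1$.

*Step 2: the scalars $U_j$.* The summands $m_{kj}\rho_{kj}$ lie in $[0,B^C]$. Their conditional means sum to at most $B^C$, by (5) and (11). The scalar case of (10), applied to each layer, gives $U_j\prec1$.

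*Step 3: the matrices $S_j$.* The $z_k^{(j)}$ are the pre-activations of the network with biases $\theta_k+A_{kj}$. That network also satisfies (G). By Step 1, its curvature matrix $\tilde S$ obeys $\|\mathbb E_t\tilde S\|\prec1/s$.

Let $r_0=B^C$ bound all $|\Delta_{kj}|$, and define
$$\psi_k(a)=\int_{-r_0}^{r_0}\frac{|\sigma_k''(a+v)|}{|v|+n^{-1/2}}\,dv.$$
Then $m_{kj}/\rho_{kj}\le\psi_k(z_k^{(j)})$ and $\|\psi_k\|_{L^1(\mathbb R)}\le B^C\log n$. Let $X_k$ be $\mathbb E_t$ of the $k$th summand of $S_j$. By (5), (11) and Lemma 6, inequality (10) applies with
$$\mu=B^C,\qquad r=B^C(\log n)\big(s^{-1}+\|\mathbb E_t\tilde S^{<\ell}\|\big).$$
Hence $\|\mathbb E_tS_j\|\prec1/s$, and so $[\![S_j]\!]\prec1$.

*Step 4: freezing the biases.* We have shown that $\mathbb E_\theta\mathbb E_\omega\Xi^p\le(Bp)^{Cp}$ for $p\ge\log n$. By Markov's inequality, the bound $\mathbb E_\omega\Xi^p\le e^p(Bp)^{Cp}$ fails with probability at most $e^{-p}$. Summed over all integers $p\ge\gamma\log n+1$, these probabilities total at most $n^{-\gamma}$. Outside the exceptional event, monotonicity of $L^p$ norms extends the bound to every real $p\ge\log n$, with a larger $C$. ∎

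### A.6 Dense networks

**Proposition 10.** *Under (D), the network is regular.*

The idea is that each kinked pre-activation increases along a fixed latent direction with overwhelming probability. Integration by parts in that direction replaces the average over the bias.

*Proof.* We use induction on the layers, keeping the value of $n$ fixed. A network without neurons is regular. Suppose that the network formed by the layers below $\ell$ is regular. Let $\mathcal K$ be the set of kinked neurons in $I_\ell$, which we may assume non-empty. We must bound the contributions of $\mathcal K$ to $S$, $U_j$ and $S_j$.

*Step 1: transversality.* For $k\in\mathcal K$, the pre-activation $z_k$ is a field of the smaller network, with $\iota(z_k)\le2B/\sqrt n$. Let $b^k$ be its back-propagated vector. Proposition 8 gives
$$\xi:=1+\sqrt n\max_{k\in\mathcal K,\,j\in I}\big(|b_j^k|+|\Delta_{kj}|\big)\prec1.$$
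Let $y_k$ be the direction of $\mathrm{Cov}(z_k,c)=\mathbb E\nabla z_k$. Then $\mathbb E\partial_{y_k}z_k\ge1/(2B)$. By Proposition 8 again,
$$\zeta:=\max_{k\in\mathcal K}|\partial_{y_k}z_k-\mathbb E\partial_{y_k}z_k|\prec n^{-1/2}.$$
Let $\mathcal E$ be the event that $\partial_{y_k}z_k<1/(4B)$ for some $k\in\mathcal K$. Since $\mathbf 1_{\mathcal E}\le(4B\zeta)^a$ for every fixed positive integer $a$, we have $n^C\mathbf 1_{\mathcal E}\prec1$ for every fixed $C$.

*Step 2: a bound for general profiles.* Let $\psi_k$ be continuous, with $0\le\psi_k\le n^C$ and $\int\psi_k\le B$. We claim that
$$T_\psi:=\sum_{k\in\mathcal K}\psi_k(z_k)\big(n^{-1}\mathrm{Id}+\nabla z_k\nabla z_k^\top\big)\quad\text{satisfies}\quad[\![T_\psi]\!]\prec1.\tag{12}$$
Let $\Psi_k(a)=\int_{-\infty}^a\psi_k\in[0,B]$. Considering $\mathcal E$ and its complement separately, we find
$$\psi_k(z_k)\le4B\,\partial_{y_k}\big(\Psi_k(z_k)\big)+n^C\mathbf 1_{\mathcal E}.$$
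Multiply by $X_k=n^{-1}+(\partial_yz_k)^2$, and note that $\sum_kX_k\le B^C$. Summing over $\mathcal K$ and integrating by parts with (4) gives
$$\mathbb E_tT_\psi(y)\le\frac{B^C}s\,\mathbb E\max_k|\langle\eta,y_k\rangle|+4B^2\,\mathbb E_t\sum_k|\partial_{y_k}X_k|+n^C\mathbb E_t\mathbf 1_{\mathcal E}.$$
The expected maximum is $O(\sqrt{\log n})$. By (6) and Cauchy–Schwarz,
$$|\partial_{y_k}\partial_yz_k|\le\xi n^{-1/2}\sqrt{S^{<\ell}(y)\,S^{<\ell}(y_k)}.$$
Consequently
$$\sum_k|\partial_{y_k}X_k|\le\xi\sum_k\Big((\partial_yz_k)^2S^{<\ell}(y)+\frac1nS^{<\ell}(y_k)\Big).$$
By (5), the conditional expectation of the right side is at most $B^C\|\mathbb E_t[\xi S^{<\ell}]\|$. Since also $\|T_\psi\|\le n^C$, we obtain
$$\|\mathbb E_tT_\psi\|\le\min\Big(n^C,\frac{B^C\sqrt{\log n}}s\Big)+B^C\|\mathbb E_t[\xi S^{<\ell}]\|+n^C\mathbb E_t\mathbf 1_{\mathcal E}.$$
Each term has $L^2(dt)$ norm $\prec1$. For the first, this is the integral computed in Lemma 4(c). For the other two, it follows from Lemma 4(b), the induction hypothesis and Step 1. This proves (12).

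The choice $\psi_k=|\sigma_k''|$ bounds the contribution of $\mathcal K$ to $S$.

*Step 3: few neurons are near their kinks.* From now on, take
$$\psi_k(a)=\frac{\sqrt n}\pi\int\frac{|\sigma_k''(a+v)|}{1+nv^2}\,dv,\qquad Y=\frac1n\sum_{k\in\mathcal K}\psi_k(z_k).$$
These profiles are admissible in (12), and differentiating the kernel gives $|\psi_k'|\le\sqrt n\,\psi_k$. Thus
$$Y\le T_\psi(y),\qquad|\partial_yY|\le\sum_{k\in\mathcal K}\psi_k(z_k)\,n^{-1/2}|\partial_yz_k|\le T_\psi(y).$$
The first inequality gives $\mathbb EY\le\mathbb E[\![T_\psi]\!]$. The second, with Lemma 4(d), gives $Y-\mathbb EY\prec1$. Hence $Y\prec1$.

*Step 4: the remaining contributions.* For $k\in\mathcal K$ we have $n^{-1/2}\le\rho_{kj}\le\xi n^{-1/2}$, and so
$$m_{kj}\le\int_{|v|\le\xi/\sqrt n}|\sigma_k''(z_k+v)|\,dv\le2\pi\xi^2n^{-1/2}\psi_k(z_k).$$
The contribution of $\mathcal K$ to $U_j$ is therefore at most $2\pi\xi^3Y\prec1$.

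Applying (8) and (9) to the field $z_k$ gives
$$(\partial_yz_k^{(j)}-\partial_yz_k)^2\le\xi^2n^{-1}U_j^{<\ell}S_j^{<\ell}(y).$$
It follows that
$$\sum_{k\in\mathcal K}\frac{m_{kj}}{\rho_{kj}}(\partial_yz_k^{(j)})^2\le4\pi\xi^2\,T_\psi(y)+4\pi\xi^4\,Y\,U_j^{<\ell}\,S_j^{<\ell}(y).$$
By Lemma 4(b), (12) and the induction hypothesis, the contribution of $\mathcal K$ to $S_j$ has $[\![\cdot]\!]\prec1$. Taking the maximum over $j$ completes the induction. ∎

### A.7 Final steps in the proof

We return to the original activations. By Propositions 9 and 10, the mollified network is regular, except in case (G) on an event that does not depend on the fields.

Put $\Gamma_{ab}=\Gamma(F_a,F_b)$. The gradients of $F_a$ and $F_a^\delta$ are bounded by $B^CR$. Lemma 7 and bilinearity give
$$\|\Gamma_{ab}-\Gamma(F_a^\delta,F_b^\delta)\|_{L^2}\le B^CR\varepsilon.$$
Proposition 8 with $p=\log n$ gives $\|[\![\nabla^2F_a^\delta]\!]\|_{L^2}\le(B\log n)^C\varepsilon$. Together with Lemma 5, these bounds yield
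$$\|\Gamma_{ab}-\Sigma_{ab}\|_{L^2}\le(B\log n)^CR\varepsilon.\tag{13}$$

We may assume $\mathbb EF=0$. The covariance identity of A.1 and the chain rule show that, for Lipschitz $\varphi\in C^1(\mathbb R^q)$,
$$\mathbb E[F_a\varphi(F)]=\sum_b\mathbb E[\Gamma_{ab}\,\partial_b\varphi(F)].\tag{14}$$

*Proof of (1).* Take $\hat F$ independent of $\omega$, and let $F_\tau=\sqrt\tau F+\sqrt{1-\tau}\hat F$. By (14) and Gaussian integration by parts,
$$\frac d{d\tau}\mathbb E\phi(F_\tau)=\frac12\sum_{a,b}\mathbb E\big[(\Gamma_{ab}-\Sigma_{ab})\,\partial_a\partial_b\phi(F_\tau)\big].$$
Integrate over $\tau\in(0,1)$ and use (13). The bound on $d_{\rm MS}$ follows because $\sum_{a,b}|\alpha_a\alpha_b|\le q$.

*Proof of (2).* We use Proposition 3.1 of Ledoux et al. (2015). It states that if a centred vector $X$ satisfies $\mathbb E[X\varphi(X)]=\mathbb E[\tau(X)\nabla\varphi(X)]$ for all smooth test functions $\varphi$, then
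$$\mathcal W_2(X,\mathcal N(0,\mathrm{Id}))^2\le\mathbb E\|\tau(X)-\mathrm{Id}\|_{\rm HS}^2.$$
By (14), this applies to $X=\Sigma^{-1/2}F$ with $\tau(X)=\Sigma^{-1/2}\mathbb E[\Gamma\mid F]\Sigma^{-1/2}$. Use (13), and map back by $\Sigma^{1/2}$.

*Proof of (3).* Let $v=\mathrm{Var}\,F$. For continuous $f:\mathbb R\to[0,1]$, Stein's equation $v\varphi'(a)-a\varphi(a)=f(a)-\mathbb Ef(\hat F)$ has a $C^1$ solution with $\|\varphi'\|_\infty\le2/v$ (Nourdin and Peccati, 2012, Theorem 3.3.1). By (14),
$$|\mathbb Ef(F)-\mathbb Ef(\hat F)|\le\frac2v\,\mathbb E|\Gamma_{11}-v|.$$
The supremum of the left side over such $f$ is $d_{\rm TV}(F,\hat F)$. Applying (13) completes the proof of Theorem 1. ∎

## Appendix B. Conditions for the deep theorem

### B.1 Proof of Corollary 3

Constants here may also depend on $\sigma$ and on the width ratios. Each weight matrix has norm $O(1)$ outside an event of probability $e^{-\Omega(n)}$. Condition on the layers below $\ell$, assuming that they satisfy this bound, and let $k\in I_\ell$.

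The variable $\mathbb E[z_k^{(j)}-z_k]=a_k^\top\mathbb E[h^{(j)}-h]$ is a centred Gaussian with variance $O(1/n)$. A union bound over $j$ and $k$ gives $\iota(z_k)=O(\sqrt{\log n/n})$, outside an event of probability $n^{-\gamma-1}$.

Let $\Phi_\ell=\mathrm{Cov}(h_{I_\ell},c)$, so that $\Phi_0=\mathrm{Id}$ and $\|\Phi_{\ell-1}\|=O(1)$. Suppose inductively that $\|\Phi_{\ell-1}\|_{\rm HS}^2\ge\alpha^2N_{\ell-1}$ for a constant $\alpha>0$. Then $\mathrm{Cov}(z_k,c)=\Phi_{\ell-1}^\top a_k$ has mean squared norm at least $\alpha^2$. By Gaussian concentration, its norm is at least $\alpha/2$ for all $k\in I_\ell$, with probability $1-e^{-\Omega(n)}$. This gives (D) in layer $\ell$.

To continue the induction, note that
$$\mathrm{Cov}(\sigma(z_k),c)-\mathrm{Cov}(\sigma(-z_k),c)=\kappa\,\mathrm{Cov}(z_k,c).$$
Condition on the unordered pairs $\{a_k,-a_k\}$. The rows of $\Phi_\ell$ are then independent, and each has norm at least $|\kappa|\alpha/4$ with probability at least $1/2$. By Hoeffding's inequality, $\|\Phi_\ell\|_{\rm HS}^2\ge\kappa^2\alpha^2N_\ell/64$ with probability $1-e^{-\Omega(n)}$. A union bound over the layers finishes the proof. ∎

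### B.2 The examples

**Example 1.** Let $Z_m=m^{-1/2}\sum_{i\le m}(c_i^+-\mathbb Ec_i^+)$. The variable $c_1^+$ has variance $v>0$ and third cumulant $\kappa_3=(2\pi)^{-1/2}(1/2+1/\pi)>0$. Therefore
$$\mathbb Ee^{iZ_m}=\exp\Big(-\frac v2-\frac{i\kappa_3}{6\sqrt m}+O(m^{-1})\Big),$$
and $|\mathbb E\sin Z_m|\gtrsim m^{-1/2}$ for large $m$. The corresponding Gaussian expectation is zero. So all three distances from $Z_m$ to $\mathcal N(0,v)$ are $\gtrsim m^{-1/2}$.

Now form $K$ such sums from disjoint blocks of size $m=N/K$. The squared $\mathcal W_2$ distance of this vector from $\mathcal N(0,v\,\mathrm{Id})$ is at least the sum of the squared marginal distances, hence $\gtrsim K^2/N$. Multiplication by an orthogonal $K\times K$ Hadamard matrix preserves this distance and turns every coefficient into $\pm N^{-1/2}$.

**Example 2.** Let $H$ be an orthogonal $m\times m$ matrix with entries $\pm m^{-1/2}$. Take $c^+$ as the first layer, and set
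$$x=\big((Hc^+)^+,(-Hc^+)^+\big),\qquad w=\sqrt m\,(He_1,-He_1).$$
Here $N=2m$, $n=4m$ and $\|A\|=\sqrt2$. The first layer satisfies (D) trivially. In the second, $\|\mathrm{Cov}(z_k,c)\|=1/2$ and $\iota(z_k)=2/\sqrt n$. Since $t^+-(-t)^+=t$, we get $\lambda=e_1^\top H^\top Hc^+/\sqrt2=c_1^+/\sqrt2$.

**Example 3.** The first layer is $(c_i^+)_{1\le i\le N}$, and $c_0$ enters the second layer through a skip connection. We have $\|A\|\le2$, and the $i$th neuron of either layer has $|\mathrm{Cov}(z_k,c_i)|\ge1/2$. An intervention changes one output by at most $1$, with equality in the output layer. Hence $\iota(\lambda)=N^{-1/2}$. Finally,
$$\lambda=\frac1N\sum_i\big(c_0-\sqrt Nc_i^+\big)^+.$$
The terms with $c_i\le0$ contribute $c_0^+/2+o(1)$. The other terms have total expectation $O(N^{-1/2})$.

**Example 4.** Assumption A1 follows from the standard norm bound for a matrix of independent signs. The second layer has $\|\mathrm{Cov}(z_k,c)\|=\sqrt{2/\pi}$ and $\iota(z_k)=N^{-1/2}$, so (D) holds.

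Set $\mathrm{sign}(0)=0$. For a first-layer neuron $j$ we have $\mathbb E[x_k^{(j)}-x_k]=a_{kj}\pi_N$, where $\pi_N=O(N^{-1/2})$ is the probability that $N$ independent signs sum to $-1$. For each $j$, the products $w_ka_{kj}$ are independent uniform signs. Hoeffding's inequality gives the stated bound on $\iota(\lambda)$.

Let $\tau=\mathrm{sign}(c)$, let $\chi$ be the product of all coordinates, and let $f=\chi\cdot\mathrm{Maj}$ on $\{\pm1\}^N$. With $\circ$ the entrywise product,
$$\lambda=\chi(\tau)\,N^{-1/2}\sum_kf(a_k\circ\tau).$$
Every Fourier–Walsh coefficient of majority has modulus at most
$$2^{1-N}\binom{N-1}{(N-1)/2}\sim\sqrt{\frac2{\pi N}},$$
with equality at degrees $1$ and $N$ (O'Donnell, 2014, Sec. 5.3). Multiplication by $\chi$ permutes these coefficients and sends the top one to the mean. Hence $\sqrt N|\mathbb Ef|\to\sqrt{2/\pi}$ and $\mathrm{Var}f\to1$.

Let $\tau'$ be an independent copy of $\tau$. The covariance over $a$ of $f(a\circ\tau)$ and $f(a\circ\tau')$ has mean square $\sum_{V\ne\emptyset}\hat f(V)^4=O(1/N)$. Apply the bivariate central limit theorem to the rows $a_k$, conditionally on $(\tau,\tau')$. It shows that $(\lambda(\tau),\lambda(\tau'))$ converges in law to two independent copies of the stated mixture.

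So, for bounded continuous $\phi$, the conditional expectation of $\phi(\lambda)$ given the weights has a mean that converges to the mixture value and a variance that tends to zero. This is the claimed convergence. The mixture has fourth cumulant $-8/\pi^2$, so it is not Gaussian. ∎
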